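# Pfaffian resonance statistics of a multichannel white-noise wire in the unitary class, from the bulk to the spectrum edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a semi-infinite wire with $N$ channels and a Hermitian Gaussian white-noise potential ($\beta=2$), attached to an ideal lead whose energy dependence is kept exactly. We prove a Wick theorem for the determinant of the scattering matrix: up to an elementary factor, the average of a product of an even number of determinants at non-real energies is a Pfaffian of two-point functions. We deduce that the non-real resonances form a Pfaffian point process, whose kernel we give in terms of Airy determinants. Both results hold for every $N$, every disorder strength and all energies, including the threshold of the lead and the Lifshitz tail.

---

The time-delay matrix $Q=-iS^\dagger\partial S/\partial E$ of Wigner and Smith [1] describes the energy dependence of a scattering matrix $S$ to first order. Its trace, the Wigner time, is the derivative of the phase of $\det S$, and the singularities of $\det S$ are the resonances. For a chaotic cavity in the bulk of the spectrum, the law of $Q$ was found in [2]. When time-reversal symmetry is broken, the resonances of such a cavity are determinantal [3].

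These results neglect the energy dependence of the leads. Abbout [4] and Abbout, Fleury, Pichard and Muttalib [5] showed that new delay-time statistics appear at the spectrum edge, where that dependence dominates. The method of [4] replaces a large system, at one energy, by a minimal cavity having as many states as modes. Kozhan [6] later obtained the joint density of the resonances of a finite Gaussian matrix coupled to one tight-binding lead.

For a localized wire less is known. With one channel and weak disorder, the delay-time law is given in [7] and the mean density of resonances in [8,9]. Klopp [10] proved Poisson statistics for very narrow resonances of long one-dimensional samples. With $N$ channels and arbitrary disorder, Fyodorov and Le Doussal [11] and Fyodorov [12] recently found the stationary law of the boundary admittance at a single energy. A single energy gives no access to correlations between resonances. Exact correlations of the kind obtained below are known for the zeros of certain Gaussian power series [13], but $S$ is far from Gaussian when the wire is localized.

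In this paper we determine all correlation functions of the non-real resonances of the $N$-channel white-noise wire in the unitary class. The model is

$$H=-\frac{d^2}{dx^2}+q(x)\,\mathbf 1_{x>0},\qquad q=\sqrt2\,\frac{dB}{dx},$$

where $B$ is an $N\times N$ Hermitian Brownian motion with $\mathbb E\,dB_{ab}dB_{cd}=\delta_{ad}\delta_{bc}\,dx$. The half-line $x<0$ is the lead. Any other disorder strength reduces to this one by rescaling $x$.

For non-real $w$, let $\Psi$ be a basis of the solutions of $H\Psi=w\Psi$ that are square integrable at $+\infty$. The Weyl function $m(w)=\Psi'(0)\Psi(0)^{-1}$ satisfies $\operatorname{Im}m/\operatorname{Im}w>0$ and $m(\bar w)=m(w)^\dagger$. We write the energy as

$$z=E+i\eta=-\kappa^2,\qquad \operatorname{Re}\kappa>0 .$$

The half-plane $\eta>0$ corresponds to the quadrant $\mathcal Q=\{\operatorname{Re}\kappa>0>\operatorname{Im}\kappa\}$. Matching to the wave $e^{-\kappa x}+Se^{\kappa x}$ in the lead gives

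$$S(\kappa)=(\kappa+m(z))(\kappa-m(z))^{-1},\qquad f(\kappa)=\det S(\kappa). \tag{1}$$

The function $f$ is holomorphic on $\mathcal Q\cup\bar{\mathcal Q}$, with $f(\bar\kappa)=\overline{f(\kappa)}$. Also $\|S\|\le1+2|\kappa|/|\operatorname{Im}\kappa|$.

If the wire is closed by a wall at $x=L$, then $S_L(-\kappa)=S_L(\kappa)^{-1}$. Its resonances in the lower half-plane are therefore the energies $\bar z$ for which $\kappa\in\mathcal Q$ is a zero of $\det S_L$. As $L\to\infty$ these zeros converge locally to those of $f$, by Hurwitz's theorem. We call the zeros of $f$ in $\mathcal Q$ the resonances of the semi-infinite wire.

To write the kernel, put $\mathcal A(z)=\operatorname{Ai}(e^{\mp i\pi/3}z)$ for $\pm\operatorname{Im}z>0$, and

$$\tau(z)=\det[\mathcal A^{(i+j)}(z)]_{i,j=0}^{N-1}.$$

Let $\tau(z)h(z,\zeta)$ be the same determinant with its last row replaced by $(\mathcal A^{(j)}(\zeta))_j$. For $\kappa=\operatorname{diag}(\kappa_1,\dots,\kappa_n)$ and an $n\times n$ matrix $P$, let $W=(\kappa^2+P)^{1/2}$, with $W=\kappa$ at $P=0$. Define

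$$J_n=\prod_{i<j}(\kappa_j^2-\kappa_i^2)\;(\det\partial_P)^N\left.\frac{e^{\operatorname{Tr}(W\kappa^2-W^3/3)}}{\det(W\otimes1+1\otimes W)}\right|_{P=0}. \tag{2}$$

This is $e^{2\sum\kappa_j^3/3}$ times a rational function. The kernel is

$$K(\kappa,\kappa')=4\kappa\kappa' e^{-\frac23(\kappa^3+\kappa'^3)}\int_z^\infty\!\!\int_{z'}^\infty h(z,\zeta)\,h(z',\zeta')\,J_2\big(\sqrt{-\zeta},\sqrt{-\zeta'}\big)\,d\zeta'\,d\zeta . \tag{3}$$

Each path stays in its own half-plane and ends at $\infty\, e^{\pm i\pi/3}$. The square roots have positive real part.

**Theorem 1.** *For every $N\ge1$, every even $n$ and all $\kappa_1,\dots,\kappa_n\in\mathcal Q\cup\bar{\mathcal Q}$,*

$$\Phi_n:=\prod_{i<j}\frac{\kappa_j-\kappa_i}{\kappa_j+\kappa_i}\;\mathbb E\prod_{j=1}^n f(\kappa_j)=\operatorname{Pf}\,[K(\kappa_i,\kappa_j)]_{i,j=1}^n . \tag{4}$$

Since $f$ is bounded near the imaginary axis away from $0$, dominated convergence extends (4) to almost all real wave numbers $k_j=i\kappa_j$. There it gives the multi-energy correlations of the total scattering phase, whose derivative is the Wigner time.

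**The resonances:** For $d\times d$ Hermitian matrices $A$ and $\gamma>0$, put

$$U=\operatorname{Tr}\big(\gamma A^2+\gamma^2A+\tfrac13\gamma^3+E\gamma+\eta^2\gamma^{-1}\big),\qquad I_d^{(p)}=\int(\det\gamma)^pe^{-U}dA\,d\gamma . \tag{5}$$

The measures are Euclidean for the norm $(\operatorname{Tr}A^2)^{1/2}$, and $I_0^{(p)}=1$. Set

$$\omega(\kappa)=\frac{2(2\pi)^{2N-2}}{(N-1)!}\;e^{\frac43\operatorname{Re}\kappa^3}\;\frac{I^{(1)}_{N-1}}{I^{(0)}_N}. \tag{6}$$

**Theorem 2.** *For every $N\ge1$, the zeros of $f$ in $\mathcal Q$ are almost surely simple and form a Pfaffian point process. With $(u_1,\dots,u_{2n})=(\kappa_1,\bar\kappa_1,\dots,\kappa_n,\bar\kappa_n)$, their correlation functions with respect to area are*

$$\rho_n(\kappa_1,\dots,\kappa_n)=\prod_{j=1}^n\frac{\omega(\kappa_j)}{i}\;\operatorname{Pf}\,[K(u_a,u_b)]_{a,b=1}^{2n}. \tag{7}$$

For $N=1$, for instance, $h(z,\zeta)=\mathcal A(\zeta)/\mathcal A(z)$ and

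$$J_2=e^{\frac23(\kappa^3+\kappa'^3)}\,\frac{\kappa'-\kappa}{4\kappa\kappa'}\left[\frac1{(\kappa+\kappa')^2}+\frac{\kappa^2+4\kappa\kappa'+\kappa'^2}{4\kappa^2\kappa'^2(\kappa+\kappa')^3}\right].$$

The proofs rest on a version of the minimal-cavity reduction that is exact at all energies simultaneously. The wire has the same law as a Darboux section with $d\le N$ states, followed by an independent copy of the wire (Appendix B). For $d=N$ the section alone fixes $S$ at one chosen energy. Comparing $d=N$ with $d=N-1$ gives the following identity (Appendix C), in which

$$b_\kappa(u)=\frac{(u-\kappa)(u-\bar\kappa)}{(u+\kappa)(u+\bar\kappa)} .$$

**Proposition 3.** *For every measurable $G\ge0$,*

$$\mathbb E\sum_{\kappa\in\mathcal Q:\,f(\kappa)=0}G(\kappa,f/b_\kappa)=\int_{\mathcal Q}\omega(\kappa)\frac{|\operatorname{Im}\kappa|}{\operatorname{Re}\kappa}\,\mathbb E\big[|f(\kappa)|^2G(\kappa,f)\big]\,d^2\kappa . \tag{8}$$

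Taking $G(\kappa,f)=\mathbf 1_{f(\kappa)=0}$ shows that the zeros are simple. Applying (8) $n$ times gives

$$\rho_n=\prod_j\omega(\kappa_j)\frac{|\operatorname{Im}\kappa_j|}{\operatorname{Re}\kappa_j}\ \prod_{i<j}|b_{\kappa_i}(\kappa_j)|^2\ \ \mathbb E\prod_j|f(\kappa_j)|^2 .$$

This equals $\prod_j(\omega(\kappa_j)/i)\,\Phi_{2n}(u_1,\dots,u_{2n})$. Theorem 2 therefore follows from Theorem 1.

Theorem 1 is first proved to all orders in the disorder strength. A differential operator in each energy turns $\Phi_n$ into $J_n$ (Appendices D and E), and $J_n$ is a Pfaffian. Appendix F shows that the series determines the exact averages.

In conclusion, the non-real resonances of this wire are described by one explicit kernel, for any number of channels and through the whole crossover from the bulk to the spectrum edge. We have not treated bound and antibound states, correlations at finite length, or the classes $\beta=1,4$ with $N>1$.

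## Appendix A: Darboux maps

For $N\times N$ matrices $X,\Lambda$, define

$$T(X,\Lambda)\,m(w)=X+(m(w)+X)^{-1}(\Lambda-w),\qquad V(X,\Lambda)=\operatorname{Tr}(\Lambda X+X^3/3).$$

For scalar $z$, the inverse of $T(X,z)$ is $T(-X,z)$, and $T(X,z)m$ equals $X$ at $w=z$.

For a $2N\times d$ matrix $\psi=\binom{\psi_1}{\psi_2}$ and a $d\times2N$ matrix $\ell=(\ell_1,\ell_2)$, define

$$g[\psi,\ell;z]=\begin{pmatrix}1&0\\ \psi_1\ell_2&1\end{pmatrix}\Big(1-\frac{\psi\ell}{w-z}\Big).$$

It acts on $m$ through the column space of $\binom1m$. The entries of $\psi$ and $\ell$ may be all commuting or all anticommuting. We need three identities.

First, let $\psi=\binom{\chi}{M\chi}$ and $\ell=\lambda(L,1)$, with $\ell\psi=z'-z$ scalar. Then

$$g[\psi,\ell;z]\circ T(M,z')=T\big(M+\chi\lambda,\ z'-\chi\lambda(L+M)\big). \tag{A1}$$

This follows by combining

$$(gm-M-\chi\lambda)^{-1}=\Big(1-\frac{\chi\lambda(L+m)}{w-z}\Big)(m-M)^{-1},\qquad \Big(1-\frac{\chi\lambda(L+M)}{w-z}\Big)^{-1}=1+\frac{\chi\lambda(L+M)}{w-z'}.$$

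Second, let $\psi=\binom{\theta}{\kappa'\theta}$ and $\ell=\lambda(\kappa,1)$, with $\lambda\theta=\kappa-\kappa'$. Multiplying the column space by $(u,\pm1)$ shows that $g[\psi,\ell;-\kappa^2]$ acts on (1) by

$$S(u)\mapsto\Big(1+\frac{\theta\lambda}{u-\kappa}\Big)S(u)\Big(1-\frac{\theta\lambda}{u+\kappa}\Big)^{-1}. \tag{A2}$$

Third, we use a matrix form of Adler's exchange map [14]. Let $\Sigma=X+\tilde X$ be invertible, and put

$$X_1=X+\Sigma^{-1}(\Lambda-z),\qquad X_2=\Sigma-X_1,\qquad \Lambda_2=\Sigma^{-1}\Lambda\Sigma .$$

Then

$$T(X,\Lambda)\circ T(\tilde X,z)=T(X_1,z)\circ T(X_2,\Lambda_2),\qquad V(X,\Lambda)+V(\tilde X,z)=V(X_1,z)+V(X_2,\Lambda_2). \tag{A3}$$

For the first equality, multiply the matrices $\begin{pmatrix}X&1\\X^2+\Lambda-w&X\end{pmatrix}$ by which the maps $T$ act on rows $(m,1)$. For the second, use $\operatorname{Tr}(X^3+\tilde X^3)=\operatorname{Tr}(\Sigma^3-3\Sigma^2X+3\Sigma X^2)$. At fixed $\Sigma$ the exchange is a translation followed by a conjugation. It therefore preserves $dX\,d\tilde X$ times any conjugation-invariant integration over $\Lambda$.

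## Appendix B: Self-similarity of the wire

We first note that $H$ is almost surely in the limit-point case at $+\infty$. Otherwise two square-integrable solutions, at $w$ and $\bar w$, would have a nonzero constant Wronskian. But there are infinitely many unit intervals on which $B$ oscillates by less than $1$. On these the Wronskian is bounded by a constant times the product of the local $L^2$ norms, which tends to zero.

Consequently, in the variable $t=-x$, the Weyl function is the only solution of

$$dm=(w+m^2)\,dt+\sqrt2\,dB \tag{B1}$$

that keeps $\operatorname{Im}m/\operatorname{Im}w>0$ for all earlier $t$.

Fix $z$ with $\eta\ne0$, and $0\le d\le N$. Let $\psi=\binom ab$, with $N\times d$ blocks, have the law

$$Z_d^{-1}e^{-U(\psi)}\,\delta(\operatorname{Im}a^\dagger b-\eta)\,da\,db, \tag{B2}$$

$$U(\psi)=\operatorname{Tr}\big[b^\dagger b+a^\dagger a\operatorname{Re}(a^\dagger b)+\tfrac13(a^\dagger a)^3+Ea^\dagger a\big].$$

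Put $\gamma=aa^\dagger$, $\ell=(-b^\dagger,a^\dagger)$ and $\Theta_\psi=g[\psi,\ell;\bar z]^{-1}$.

For $d=N$ we can write $X=ba^{-1}=A+i\eta\gamma^{-1}$. Then (B2) becomes $e^{-U}dA\,d\gamma/I_N^{(0)}$, with $U$ as in (5). Identity (A1) and a direct expansion give

$$\Theta_\psi=T(X,z)\circ T(-X-\gamma,\bar z),\qquad -U=V(X,z)+V(-X-\gamma,\bar z). \tag{B3}$$

**Lemma 4.** *If $\hat m$ is a copy of $m$ independent of $\psi$, then $\Theta_\psi\hat m$ has the law of $m$.*

For $d=N$ and $w=z$ this is the one-energy law of [12], whose decomposition of the drift we also use. The independence is a property of Burke type, in the spirit of [15].

*Proof.* Let $\psi$ evolve by

$$da=-(b+\tfrac12aa^\dagger a)\,dt,\qquad db=(za-\tfrac12ba^\dagger a)\,dt+\sqrt2\,dB\,a .$$

This is the linear Schrödinger flow at energy $z$, normalized on the right so that $\operatorname{Im}a^\dagger b=\eta$ is preserved. It does not explode. Let $\hat m(w_1),\dots,\hat m(w_p)$ solve (B1) with $\sqrt2B$ replaced by $\sqrt2B+2\gamma$. By the double commutation formula [16], $\Theta_\psi\hat m$ then solves (B1) itself.

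Take an orthonormal basis $(e_\alpha)$ of the Hermitian matrices. Let $Y_\alpha$ be the vector field $\delta b=e_\alpha a$, and let $\partial_\alpha$ shift all the $\hat m(w_j)$ by $e_\alpha$. Direct calculation gives

$$\sum_\alpha(Y_\alpha U)e_\alpha=ab^\dagger+ba^\dagger+\gamma^2=-d\gamma/dt .$$

It also shows that the drift of $\psi$ is $\mathcal H-\sum(Y_\alpha U)Y_\alpha$, where $\mathcal H$ is the Hamiltonian field $\dot a=-\partial U/\partial\bar b$, $\dot b=\partial U/\partial\bar a$. The joint generator is therefore

$$\mathcal H+\sum_\alpha\big(Y_\alpha-Y_\alpha U\big)(Y_\alpha+2\partial_\alpha)+\mathcal L,$$

where $Y_\alpha U$ acts by multiplication and $\mathcal L$ is the generator of (B1).

The fields $\mathcal H$ and $Y_\alpha$ preserve $\delta(\operatorname{Im}a^\dagger b-\eta)\,da\,db$, and $\mathcal HU=0$. Applied to a smooth compactly supported function, each of the three terms thus integrates to zero against the product of (B2) and the law of $(m(w_j))_j$. By Echeverría's theorem [17], this product law is invariant.

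Run the stationary process for $t\in\mathbb R$. For $\Psi=\binom{\Psi_1}{\Psi_2}$, put $[\Psi]=\operatorname{Im}(\Psi_1^\dagger\Psi_2)/\operatorname{Im}w$. Expanding the product gives

$$[\Theta_\psi^{-1}\Psi]=[\Psi]-\frac{(\ell\Psi)^\dagger\ell\Psi}{|w-\bar z|^{2}} .$$

So $\Theta_\psi$ preserves the condition $\operatorname{Im}m/\operatorname{Im}w>0$. Hence $\Theta_\psi\hat m$ is the Weyl function of $B$. ∎

## Appendix C: Removal of one resonance

We prove Proposition 3. By Lemma 4 with $d=N$, the matrix $S(\kappa)$ has a continuous, compactly supported density. The conditional law of $f$ given $S(\kappa)$ is weakly continuous. We claim that Rice's formula holds:

$$\mathbb E\sum_{f(\kappa)=0}G(\kappa,f)=\int\mathbb E\big[\delta(f(\kappa))\,|f'(\kappa)|^2G(\kappa,f)\big]\,d^2\kappa . \tag{C1}$$

The area formula gives its analogue at almost every level $c$. Take $G$ bounded, continuous, compactly supported in $\kappa$, and zero when $|f|$ is small at a fixed reference point. The left side is then continuous at $c=0$, by Hurwitz's theorem and Jensen's inequality. So is the right side, because $\delta(\det S-c)\,dS$ is vaguely continuous in $c$. Monotone approximation gives (C1) for all $G\ge0$.

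Write $m=\Theta_\psi\hat m$ with $d=N$. Then $S(\kappa)=py^{-1}$, where $p=\kappa a+b$ and $y=\kappa a-b$. Thus $\delta(f)=|\det y|^2\delta(\det p)$.

All integrands are invariant under $\psi\mapsto\psi u$ with $u$ unitary. We may therefore replace $\delta(\det p)$ by $\frac{\pi^{N-1}}{(N-1)!}$ times the delta function of the first column of $p$. The first column of $\psi$ is then $\psi^0=\binom v{-\kappa v}$. Denote the other columns by $\binom{a_*}{b_*}$, and put

$$\tilde\psi=\binom{\tilde a}{\tilde b}=\binom{a_*}{b_*+vv^\dagger a_*},\qquad \tilde y=\kappa\tilde a-\tilde b .$$

This substitution has Jacobian $1$. The constraint in (B2) becomes

$$\frac{2^{N-1}}{|\operatorname{Im}\kappa|}\,\delta(|v|^2-2\operatorname{Re}\kappa)\;\delta(v^\dagger\tilde y)\;\delta(\operatorname{Im}\tilde a^\dagger\tilde b-\eta).$$

On its support, substitution gives

$$\Theta_\psi=\Theta_{\psi^0}\circ\Theta_{\tilde\psi},\qquad U(\psi)=U(\tilde\psi)-\tfrac43\operatorname{Re}\kappa^3,\qquad \det y=2\kappa\det(v,\tilde y).$$

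Apply (A2) with $(\kappa,\kappa')$ replaced by $(\bar\kappa,-\kappa)$. It shows that $\Theta_{\psi^0}$ multiplies $f$ by $b_\kappa$, whatever $v$ is. The integral over $v$ does not depend on $\tilde y$:

$$\int\delta(|v|^2-2\operatorname{Re}\kappa)\,\delta(v^\dagger\tilde y)\,|\det(v,\tilde y)|^2\,dv=2\pi\operatorname{Re}\kappa .$$

So, given $f(\kappa)=0$, the matrix $\tilde\psi$ has the law (B2) with $d=N-1$ and is independent of $\hat m$. By Lemma 4, $f/b_\kappa$ then has the unconditioned law of $f$.

Collecting the factors,

$$\mathbb E\,\delta(f(\kappa))=\frac{(2\pi)^{N-1}}{(N-1)!}\,\frac{8\pi|\kappa|^2\operatorname{Re}\kappa}{|\operatorname{Im}\kappa|}\,e^{\frac43\operatorname{Re}\kappa^3}\,\frac{Z_{N-1}}{Z_N}.$$

To evaluate $Z_d$, integrate out the part of $b$ orthogonal to the range of $a$, and use the Wishart Jacobian for $a\mapsto a^\dagger a$. This gives

$$\frac{Z_{N-1}}{Z_N}=\frac{(2\pi)^{N-1}}{\pi}\,\frac{I^{(1)}_{N-1}}{I^{(0)}_N}.$$

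Finally $|b_\kappa'(\kappa)|^2=(\operatorname{Im}\kappa)^2/(2|\kappa|\operatorname{Re}\kappa)^2$. Inserting these expressions in (C1) proves (8). ∎

## Appendix D: A differential equation for the series

In this appendix and the next, integrals are formal Gaussian expansions about nondegenerate critical points. The expansion parameter $\hbar$ is restored by $\kappa_j\mapsto\hbar^{-1/3}\kappa_j$, and the coefficients are rational in the $\kappa_j$. Such expansions obey Fubini's theorem and are invariant under holomorphic changes of variables. Nilpotent parameters and point-supported distributions act by Taylor expansion. The sign $\pm$ never depends on the $\kappa_j$.

For Grassmann vectors we use

$$\int D\chi D\bar\chi\,e^{-\bar\chi A\chi}=\det A,\qquad \det(1+\chi\lambda)=(1+\lambda\chi)^{-1}.$$

Let $\mathcal T(\Lambda)=\int e^{V(X,\Lambda)}dX$, expanded at $X=-\kappa$ for $\Lambda$ near $-\kappa^2$. The chain

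$$m=T(X_1,z_1)\circ\dots\circ T(X_p,z_p)(\cdot)$$

determines $m(w)$ modulo $\prod_j(w-z_j)$. Let $\langle\cdot\rangle$ denote integration against $\prod_j e^{V(X_j,z_j)}dX_j$, with two kinds of sites.

- At an *ordinary* site we expand at $X_j=-\kappa_j$ and divide by $\mathcal T(z_j)$. Ordinary sites may be repeated, which gives access to derivatives of $m$.
- At a *pinned* site $X_j$ lies near $+\kappa_j$. The integrand contains a distribution supported at $s_j=0$, where $s_j=S(\kappa_j)^{-1}$. We mainly use $\mathfrak d(s)=\int D\xi D\lambda\,\delta(s-\xi\lambda)$, which is $\pm\det(\partial_s)\delta(s)$.

By (A3), $\langle\cdot\rangle$ does not depend on the order of the sites. It is also unchanged by adding ordinary sites.

Define $e_k(z)$ by $\langle\det(y+m(z))\rangle=\sum_k e_k(z)\,y^{N-k}$, and let

$$\mathcal D=\sum_{k=0}^N\partial_z^{N-k}\circ e_k(z).$$

Let $F$ be a product of factors $f(\kappa_j)$ and $\mathfrak d(s_j)$, at distinct points different from $\kappa$. Put

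$$R(\kappa)=\prod_j\Big(\frac{\kappa_j-\kappa}{\kappa_j+\kappa}\Big)^{\nu_j},$$

with $\nu_j=1$ for a factor $f$ and $\nu_j=N+1$ for a factor $\mathfrak d$. Under $S\mapsto\alpha S\alpha'^{-1}$, each factor is multiplied by $(\det\alpha/\det\alpha')^{\nu_j}$.

**Lemma 5.** *With $s=S(\kappa)^{-1}$,*

$$\mathcal D\Big[\frac{e^{2\kappa^3/3}}{2\kappa}R(\kappa)\langle f(\kappa)F\rangle\Big]=\pm\frac{e^{2(N+1)\kappa^3/3}}{(2\kappa)^{(N+1)^2}}\,R(\kappa)^{N+1}\langle\mathfrak d(s)F\rangle. \tag{D1}$$

*Proof.* *Step 1: an integral form of $\mathcal D$.* Put $z'=-\kappa'^2$ and $\Lambda=z'+\chi\bar\chi$. Since $\mathcal T(\Lambda)/\mathcal T(z')=\langle e^{-\bar\chi m(z')\chi}\rangle$, we have

$$\mathcal D\varphi(z)=\int D\chi D\bar\chi\oint_\kappa\frac{d\kappa'}{2\pi i}\,\frac{2\kappa'}{\kappa'^2-\kappa^2-\bar\chi\chi}\,\frac{\mathcal T(\Lambda)}{\mathcal T(z')}\,\varphi(z').$$

Under this integral, $\mathcal T(\Lambda)\langle G\rangle$ may be replaced by $\int dX\,e^{V(X,\Lambda)}\langle G\circ T(X,\Lambda)\rangle$. Indeed, (A3) moves $T(X,\Lambda)$ to the inner end of the chain, where $G$ no longer depends on it. The conjugations of $\Lambda$ preserve $D\chi D\bar\chi$ and $\bar\chi\chi$. We make this replacement with $G=f(\kappa')F$, and call the inner function $\tilde m$.

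*Step 2: removal of the numerator of $f$.* Substitute first $\bar\chi=-\lambda(\kappa'+X)$, then $X=M+\chi\lambda$. Put

$$m=T(M,z')\tilde m,\qquad m'=m'(z')=-(\tilde m(z')+M)^{-1},\qquad y=\kappa'-M,\qquad k=\kappa'+\lambda\chi .$$

With $\mu=\lambda m'\chi$, the value of $T(X,\Lambda)\tilde m$ at $z'$ is

$$m_*=X+\frac{m'\chi\lambda(\kappa'+X)}{1-\mu}.$$

Hence $\det(\kappa'+m_*)=(1-\mu)\det(\kappa'+X)$.

The matrix $\kappa'-m_*$ is a rank-two perturbation of $y$. Its columns are $\chi$ and $m'\chi/(1-\mu)$, and its rows are $\lambda$ and $\lambda(k+\kappa'-y)$. Evaluating the resulting $2\times2$ determinant gives

$$\det(\kappa'-m_*)=\frac{(1-\mu)\det y}{\mathsf j},\qquad \mathsf j=1-\lambda y^{-1}(1+2\kappa'm')\chi .$$

Thus $f(\kappa')$ becomes $\mathsf j\det(\kappa'+X)/\det y$. The factor $\det(\kappa'+X)$ cancels the Berezinian of $\bar\chi\mapsto\lambda$, up to $(-1)^N$. This is an identity between holomorphic functions of $X$, so it remains valid where $\kappa'+X$ is singular.

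The integral over $M$ now supplies one more ordinary site of the chain for $m$. It leaves the weight $e^{\Delta V}$, where $\Delta V=V(X,\Lambda)-V(M,z')$.

*Step 3: removal of the denominator.* Replace $\chi$ by $\xi=y\chi/(\kappa+k)$. Then $\partial\xi/\partial\chi=(y-\xi\lambda)/(\kappa+k)$, and $1-\lambda y^{-1}\xi=(\kappa+\kappa')/(\kappa+k)$. Therefore

$$D\chi=\frac{(\kappa+k)^{1-N}\det y}{\kappa+\kappa'}\,D\xi,\qquad \kappa'^2-\kappa^2-\bar\chi\chi=(\kappa+k)(k-\kappa-\lambda\xi).$$

Now differentiate $k-\kappa'=(\kappa+k)\lambda y^{-1}\xi$ at fixed $\xi,\lambda$, using $dy/d\kappa'=1+2\kappa'm'$. The result is

$$\frac{\partial k}{\partial\kappa'}=\mathsf j\,\frac{\kappa+k}{\kappa+\kappa'} .$$

The residue in $\kappa'$ sets $k=\kappa+\lambda\xi$. The factors $\mathsf j$ and $\det y$ cancel, leaving $(\kappa+k)^{-N-1}$.

At the residue, $\lambda(k+M)\chi=\kappa^2-\kappa'^2$. With $u=\lambda\chi=k-\kappa'$ this gives

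$$\Delta V=k\,\lambda M\chi+ku^2+\kappa'^2u-\tfrac13u^3=k\kappa^2-\tfrac13k^3-\tfrac23\kappa'^3 .$$

*Step 4: the remaining factor $F$.* By (A1), $T(X,\Lambda)\tilde m=gm$, where $g=g[\binom{\chi}{M\chi},\lambda(k,1);z]$. Put $\theta=\chi-\xi$, so that $\lambda\theta=\kappa-\kappa'$. Multiplying the matrices gives $g=g_+g_-$, with

$$g_+=g\Big[\binom{\theta}{\kappa'\theta},\lambda(\kappa,1);z\Big],\qquad g_-=g\Big[\binom{\xi}{-k\xi},\lambda(k,1);z\Big].$$

By (A2), $R(\kappa')\,F\circ g_+=R(\kappa)F$. The left side of (D1) is therefore

$$(-1)^N R(\kappa)\int D\xi D\lambda\,(\kappa+k)^{-N-1}e^{k\kappa^2-k^3/3}\,\langle F\circ g_-\rangle .$$

By (A1) again, $g_-=T(-\kappa,z)\circ T(Y,z)$ with $Y=\kappa+\xi\lambda$. The map $T(-\kappa,z)$ multiplies $S(u)$ by $-(u-\kappa)/(u+\kappa)$, so it multiplies $F$ by $\pm R(\kappa)^N$. By the definition of the chain,

$$\langle F\circ T(Y,z)\rangle=e^{-V(Y,z)}\langle\delta(m(z)-Y)F\rangle,\qquad V(Y,z)=k\kappa^2-\tfrac13k^3-\tfrac23(N+1)\kappa^3 .$$

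Finally, pass from $m(z)$ to $s$, which has Jacobian $\pm(2\kappa)^{N^2}\det(\kappa+m)^{-2N}$. Also pass from $\xi$ to $\xi/(\kappa+k)$. The powers of $\kappa+k$ cancel, and

$$\int D\xi D\lambda\,(\kappa+k)^{-N-1}\delta(m(z)-Y)=\pm(2\kappa)^{-(N+1)^2}\mathfrak d(s).$$

This proves (D1). ∎

## Appendix E: The Pfaffian

Let $\Phi_n^{\rm f}$ be the left side of (4) with $\langle\cdot\rangle$ in place of $\mathbb E$. Put $R_{ij}=(\kappa_j-\kappa_i)/(\kappa_j+\kappa_i)$. Applying Lemma 5 at each site in turn gives

$$\prod_j\mathcal D_j\Big[\prod_j\frac{e^{2\kappa_j^3/3}}{2\kappa_j}\Phi_n^{\rm f}\Big]=\pm\prod_j\frac{e^{2(N+1)\kappa_j^3/3}}{(2\kappa_j)^{(N+1)^2}}\prod_{i<j}R_{ij}^{(N+1)^2}\int\prod_j D\xi_jD\lambda_j\;\mathcal P\big|_{s_j=\xi_j\lambda_j}. \tag{E1}$$

Here $\mathcal P$ is defined by $\prod_j e^{V(X_j,z_j)}dX_j=\mathcal P\prod_j ds_j$. We show that (E1) equals $\pm J_n$.

*The density $\mathcal P$.* The free solution $\Psi_j=e^{\kappa_jx}+s_je^{-\kappa_jx}$ has logarithmic derivative $m(z_j)$ at $x=0$. The operator $\partial_x-X$ acts on logarithmic derivatives as $T(X,z)^{-1}$, and changes the potential $q$ to $q-2X'$. So the $X_j$ are the values at $0$ of the Crum chain, defined by

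$$(\partial_x-X_j)\cdots(\partial_x-X_1)\Psi_j=0 .$$

Let $\mathcal W$ be the block Wronskian matrix of the $\Psi_j$. Put $\boldsymbol\kappa=\kappa\otimes1_N$ and $\mathbf X=\mathcal W^{-1}\mathcal W'$.

The matrix $X_j$ depends only on $s_1,\dots,s_j$. Its dependence on $s_j$ is a Möbius map of determinant $\pm(2\kappa_j)^N\prod_{i<j}(z_i-z_j)^N$. The determinants of the denominators of these maps have product $\det\mathcal W$. Hence

$$\prod_j dX_j=\pm\prod_j(2\kappa_j)^{N^2}\prod_{i<j}(z_i-z_j)^{N^2}(\det\mathcal W)^{-2N}\prod_j ds_j .$$

Next we claim that

$$\sum_jV(X_j,z_j)=\operatorname{Tr}(\mathbf X^3/3-\mathbf X\boldsymbol\kappa^2).$$

Both sides have the same limit as $x\to\infty$, so it suffices to compare derivatives. If $q_j$ are the successive potentials, then $\partial_xV(X_j,z_j)=\frac14\operatorname{Tr}(q_j^2-q_{j+1}^2)$. The left side thus has derivative $-\operatorname{Tr}(\sum_j X_j')^2$.

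The right side has derivative $-\operatorname{Tr}(\mathbf X')^2$, because $\mathbf X'=\boldsymbol\kappa^2-\mathbf X^2$. The matrix $\mathbf X'$ is conjugate to the derivative of the block companion matrix $\mathcal W'\mathcal W^{-1}$. That derivative has only one nonzero block row, with diagonal block $\sum_j X_j'$. The claim follows.

Now invert the Vandermonde part of $\mathcal W$. At $x=0$, and up to a diagonal conjugation, we get

$$\det\mathcal W=\prod_{i<j}(\kappa_j-\kappa_i)^N\det(1+\mathbf C),\qquad \mathbf X=(1+\mathbf C)^{-1}(1-\mathbf C)\boldsymbol\kappa,$$

$$\mathbf C_{ij}=\frac{d_js_j}{\kappa_i+\kappa_j},\qquad d_j=2\kappa_j\prod_{l\ne j}\frac{\kappa_l+\kappa_j}{\kappa_l-\kappa_j}.$$

*Reduction to $n\times n$ matrices.* Put $s_j=\xi_j\lambda_j$ and absorb $d_j$ into $\lambda_j$. This produces the factor $\prod_j d_j^N$. Define

$$C_{ij}=\frac{\lambda_i\xi_j}{\kappa_i+\kappa_j},\qquad W=(1+C)^{-1}(1-C)\kappa .$$

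Consider a word in $\mathbf C$ and $\boldsymbol\kappa$ that contains $\mathbf C$. By anticommutation, its trace is minus the trace of the same word in $C$ and $\kappa$. In particular $\det(1+\mathbf C)=\det(1+C)^{-1}$.

The total exponent of $R_{ij}$ is $(N+1)^2-N^2-2N=1$. So (E1) becomes

$$\pm\prod_{i<j}R_{ij}\prod_j(2\kappa_j)^{-N-1}\int D\xi D\lambda\,\det(1+C)^{2N}e^{\operatorname{Tr}(W\kappa^2-W^3/3)}. \tag{E2}$$

Let $P_0=(\lambda_i\xi_j)=\kappa C+C\kappa$. For any holomorphic $\varphi$,

$$\int D\xi D\lambda\,\varphi(P_0)=\pm(\det\partial)^N\varphi(0)=c\oint\varphi(P_0)\det P_0^{-N-n}\,dP_0 .$$

The last integral runs over a small multiple of the unitary group, and $c$ depends only on $N$ and $n$. We change variables to

$$P=W^2-\kappa^2=-2(1+C)^{-1}P_0(1+C)^{-1}\kappa .$$

This maps the cycle to a homotopic one. The Jacobians are

$$dP_0=\prod_{i,j}(\kappa_i+\kappa_j)\,dC,\qquad dW=\frac{\det(-2\kappa)^n}{\det(1+C)^{2n}}\,dC,\qquad dP=\det(W\otimes1+1\otimes W)\,dW .$$

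With these, (E2) is exactly $\pm J_n$.

For $n=2$ the sign is $+$. To see this, work at leading order, where the matrices $m(z_j)+\kappa_j$ are Gaussian with covariance $\delta_{ad}\delta_{bc}/(\kappa_i+\kappa_j)$. Both sides then reduce to the same multiple of

$$(\det\partial_P)^N\exp\Big[-\sum_{i,j}\frac{P_{ij}P_{ji}}{2(\kappa_i+\kappa_j)}\Big]\Big|_{P=0},$$

which is not identically zero.

*$J_n$ is a Pfaffian.* It suffices to take the $\kappa_j$ positive and distinct. By Fourier inversion, the derivative in (2) is proportional to

$$\int dW\,dY\,(\det Y)^Ne^{\operatorname{Tr}[W\kappa^2-W^3/3-Y(W^2-\kappa^2)]}=\int dX\,e^{\operatorname{Tr}(X\kappa^2-X^3/3)}\int dY\,(\det Y)^Ne^{\operatorname{Tr}(XY^2-2Y^3/3)} .$$

Here $X=W+Y$, and the expansion is at $X=\kappa$, $Y=0$.

The inner integral, over anti-Hermitian $Y$, is of Kontsevich type. We treat it as in [18]. Write $\Delta$ for the Vandermonde product, and $x_i$, $y_j$ for the eigenvalues. The Harish-Chandra–Itzykson–Zuber formula produces the factor $\det[e^{x_iy_j^2}]/\Delta(x)$, together with

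$$\frac{\Delta(y)^2}{\Delta(y^2)}=\operatorname{Pf}\Big[\frac{y_j-y_i}{y_j+y_i}\Big]\qquad(n\text{ even}).$$

By de Bruijn's formula, the inner integral is proportional to $\operatorname{Pf}[k(x_i,x_j)]/\Delta(x)$, for a function $k$ independent of $n$. The apparent poles at $y_i+y_j=0$ cancel in each antisymmetrized entry.

A second angular integration, at the saddle $X=\kappa$, gives

$$J_n\propto\int\prod_j dx_j\,e^{x_j\kappa_j^2-x_j^3/3}\,\operatorname{Pf}[k(x_i,x_j)]\propto\operatorname{Pf}[J_2(\kappa_i,\kappa_j)].$$

On $e^{2\kappa^3/3}$ times a series, $\mathcal D$ acts at leading order as multiplication by $(-2\kappa)^N$, so it is injective. Therefore there is a number $c_n$ such that

$$\Phi_n^{\rm f}=c_n\operatorname{Pf}[\Phi_2^{\rm f}(\kappa_i,\kappa_j)]. \tag{E3}$$

## Appendix F: From the series to the exact averages

Apply Lemma 4 with $d=N$ at $z_1,\dots,z_n$ in succession. This writes $\mathbb E\prod_j f(\kappa_j)$ as the integral of a bounded function against $\prod_j e^{-U_j}dA_jd\gamma_j/I^{(0)}_N(z_j)$. The scaling $\kappa_j\mapsto\hbar^{-1/3}\kappa_j$ makes it a Laplace integral with phase $\sum_j U_j/\hbar$. We have

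$$U=\operatorname{Tr}\gamma(A+\gamma/2)^2+\operatorname{Tr}\big(\tfrac1{12}\gamma^3+E\gamma+\eta^2\gamma^{-1}\big).$$

So $U$ tends to infinity at the boundary and has a unique minimum, which is nondegenerate. At the minimum, $\gamma=2\operatorname{Re}\kappa$ and $X=-\kappa$.

By (B3), the measure is the restriction of the holomorphic form of the chain with sites $z_j,\bar z_j$ to a real cycle through its critical point. The Laplace expansion of $\Phi_n$ is therefore $\Phi^{\rm f}_n$.

The phase and the amplitude are analytic near the minimum. By analytic stationary phase [19], the remainder after $p$ terms is at most $C^{p+1}p!\,\hbar^p$, locally uniformly in the $\kappa_j$. Such bounds are preserved by products and, through Cauchy's formula, by differentiation in the $\kappa_j$.

Let $\mathcal R=\Phi_n-c_n\operatorname{Pf}[\Phi_2]$. By (E3) its expansion vanishes. Optimizing over $p$ gives $|\mathcal R(L\kappa)|\le Ce^{-cL^3}$ for $L\ge1$, locally uniformly in $\kappa$.

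Choose each $\arg\kappa_j$ within $\pi/40$ of $\pm\pi/4$. Then $L\mapsto\mathcal R(L\kappa)$ is holomorphic and $O(e^{-c|L|^3})$ in the sector $|\arg L|\le\pi/5$. The opening $2\pi/5$ exceeds $\pi/3$, so this function vanishes by the Phragmén–Lindelöf principle. By analytic continuation, $\mathcal R=0$ on every product of quadrants.

To find $c_n$, take $\kappa_1=\kappa$ and $\kappa_2=\bar\kappa$, and let $\operatorname{Re}\kappa\to0$ at fixed $\operatorname{Im}\kappa\ne0$. The integral $I_N^{(0)}$ is finite at $\eta=0$, so $(A,\gamma)$ converges in law. Hence $\operatorname{Im}m\to0$ and $|f(\kappa)|\to1$ in probability.

The entry $\Phi_2(\kappa,\bar\kappa)$ diverges, and all other entries stay bounded. Dividing by it gives $\Phi_{n-2}=c_n\operatorname{Pf}_{n-2}[\Phi_2]$. Since $\Phi_{n-2}\not\equiv0$ and $c_2=1$, induction gives $c_n=1$.

It remains to identify $\Phi_2$. Now let $e_k(z)$ be defined by $\mathbb E\det(y+m(z))$. The same Phragmén–Lindelöf argument transfers two formal identities to the exact functions. The first is (E1) for $n=2$:

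$$\mathcal D_z\mathcal D_{z'}\Big[\frac{e^{\frac23(\kappa^3+\kappa'^3)}}{4\kappa\kappa'}\,\Phi_2\Big]=J_2 . \tag{F1}$$

The second comes from Heine's formula, which says that $\langle\det(y-m)\rangle$ is the monic orthogonal polynomial for the weight $e^{zy+y^3/3}$. The formal moments of this weight are proportional to the asymptotic series of the $\mathcal A^{(j)}$, which obey the same remainder bounds. Hence the operator $\sum_k(-1)^ke_k\partial_z^{N-k}$ annihilates $\mathcal A,\dots,\mathcal A^{(N-1)}$.

These functions are linearly independent, so their Wronskian $\tau$ does not vanish. The Cauchy kernel of the operator is $h$, and its adjoint is $(-1)^N\mathcal D$.

Along the rays $\arg z=\pm\pi/3$, both $\mathcal A$ and $e^{2\kappa^3/3}$ decay like $e^{-2|z|^{3/2}/3}$, while all other factors grow at most polynomially. Lagrange's identity therefore has no boundary term at infinity. For the functions $\varphi$ that occur in (F1), it gives

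$$\varphi(z)=(-1)^N\int_z^\infty h(z,\zeta)\,\mathcal D\varphi(\zeta)\,d\zeta .$$

Applying this in both variables of (F1) yields $\Phi_2=K$. This completes the proof of Theorem 1. ∎
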